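\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\KL}[2]{D_{\rm KL}(#1\,\|\,#2)}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\title{One Coupling Layer per Step: Minimizing Convex Functionals of Probability Measures via Sequentially Trained Normalizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yao, Huang and Yang proposed to minimize a convex functional of a probability measure by KL proximal steps, each learned by a short normalizing flow. Their guarantees assume that each short flow solves the proximal problem over all measures, exactly or nearly so. We show that a single coupling layer per step is enough, if it is attached on the latent side and has $b$ active coordinates with probability proportional to $1/b$. We work at the population level, with monotone layers whose conditioners are unrestricted. For convex functionals with a bounded, Lipschitz first variation, the one-layer training problem has a unique stationary point below a dimension-free step size. With a tuned step size, the depth-$k$ flow has expected excess value $O(k^{-1/2})$ over any measure at finite KL divergence from the initialization. Apart from that divergence and the regularity constant, the dimension $d$ enters only through $H=1+\frac12+\dots+\frac1d$. For nonsmooth convex functionals whose proximal points exist and are available, fitting one layer per step slows the exact method by the factor $H$. This factor is sharp for one step. Among coupling flows whose intermediate losses stay within a factor $d^c$ of the initial loss, the worst-case depth needed to reduce the KL loss from $d$ to $1$ is $\Theta(\log^2 d)$, even for strongly log-concave targets.
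\end{abstract}

\tableofcontents

\section{Introduction}
Several basic tasks in statistics ask for the minimizer of a convex functional $\F$ on the set $\mathscr P(\Theta)$ of probability measures on $\Theta\subset\R^d$. Yao, Huang and Yang~\cite{yhy} approach them with the implicit KL proximal descent (IKLPD) algorithm, which replaces the current measure $\rho$ by
\begin{equation}\label{eq:prox}
\argmin_{\mu\in\mathscr P(\Theta)}\ \F(\mu)+\frac1\tau\KL\mu\rho .
\end{equation}
Its convergence needs only ordinary convexity, with no displacement convexity or isoperimetry. To run it, they learn each step by a short normalizing flow and stack the results. This suggests a way to train a deep flow one piece at a time, with a global guarantee.

Their theorems, however, concern exact or uniformly accurate solutions of~\eqref{eq:prox}. A coupling layer moves its active coordinates independently given the others, so it generally cannot produce such a solution. The standard exact construction, the Knothe--Rosenblatt map, uses $d$ layers for every step. The optimization landscape of the short flows is also left open in~\cite{yhy}. This paper asks how short the flows can be while the guarantee survives. We keep the two examples of~\cite{yhy} in view.

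\medskip\noindent\textbf{Example 1 (Mixture likelihoods):}
Given data $X_1,\dots,X_n$, the non-parametric maximum likelihood estimator (NPMLE) minimizes $\mathcal L_n(\rho)=-\frac1n\sum_i\log\int p(X_i\,|\,\theta)\,\dd\rho(\theta)$. There is no target density for a flow to imitate, and the minimizer is typically discrete.

\medskip\noindent\textbf{Example 2 (Bayesian posteriors):}
A posterior $\pi$, known up to a constant, minimizes $\KL{\cdot}{\pi}$. It may have many modes, and we want bounds that do not depend on the barriers between them.

\medskip\noindent\textbf{Our contributions.}
We use one coupling layer per step and make two changes to the scheme of~\cite{yhy}. New layers go on the latent side of the flow. The set of active coordinates is random, and has size $b$ with probability $1/(bH)$, where $H=\sum_{b=1}^d1/b\le1+\log d$.
\begin{enumerate}
\item A layer fitted to a new measure makes, on average, exactly the fraction $1/H$ of the progress of jumping to that measure. This holds for the KL divergence from every comparison measure at once (Theorem~\ref{thm:id}).
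\item Suppose $\F$ is convex with a bounded, Lipschitz first variation, and train each layer directly on the objective in~\eqref{eq:prox}. Below a dimension-free step size, this non-convex problem has only one stationary point, its global minimizer (Theorem~\ref{thm:land}). With a tuned step size, the flow has a global $O(k^{-1/2})$ guarantee in expectation (Theorem~\ref{thm:direct}).
\item Suppose $\F$ is merely convex, and the proximal points~\eqref{eq:prox} exist and are available. Fitting one layer to each gives an $O(H/k)$ bound on their average value. Under relative strong convexity, the flow itself converges exponentially in $k/H$ (Theorem~\ref{thm:fit}).
\item The constant $H$ is sharp for one layer, and our mask distribution is the only one that attains it (Theorem~\ref{thm:one}). The exponent $k/\log d$ is sharp up to depth $c\log^2d$ among flows whose intermediate losses stay within a factor $d^c$ of the initial loss (Theorem~\ref{thm:depth}).
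\end{enumerate}
The convergence bounds involve the KL divergence of a comparison measure from the initialization. All results count layers. We allow arbitrary measurable conditioners and use exact expectations, so we make no claim about network width, sample size or running time. The upper bounds need general monotone coordinate maps, as in spline couplings~\cite{durkan,muller}, and are not claimed for affine couplings.

\medskip\noindent\textbf{More related works.}
Universality theorems for coupling flows~\cite{teshima,koehler} show that good flows exist, without a training rule. The closest work on layerwise training is by Draxler and coauthors, for maximum likelihood with a fixed target. They prove a linear rate for the mean and covariance part of the loss~\cite{whitening}. They also compute the gain of one layer and prove qualitative convergence of layerwise training, measured by the gain of one more block~\cite{universal}. For Gaussianization, which has no conditioners, they obtain a depth lower bound linear in $d$~\cite{gaussianization}. Greedy composition on the latent side appears in~\cite{lazy}. The convergence results for flow-based proximal schemes in~\cite{cheng,duan}, like those in~\cite{yhy}, take each block to solve the full proximal problem exactly or up to an assumed error. An entropic proximal method for the Gaussian NPMLE that does not use flows is given in~\cite{gupta}.

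Two of our tools come from other areas. The telescoping identity behind the weights $1/b$ is the efficiency property of the Shapley value~\cite{shapley}, and it underlies the training loss of order-agnostic autoregressive models~\cite{uria}. The combinatorial part of our depth lower bound adapts the radio broadcast lower bound of Alon, Bar-Noy, Linial and Peleg~\cite{ablp}.

\section{Coupling Layers and Layerwise Time Discretization}
Throughout, $d\ge2$ and $\gamma=\mathcal N(0,I_d)$. We write $\gamma_1=\mathcal N(0,1)$, and $\rho\sim\rho'$ for mutual absolute continuity. The initialization is $\rho_0=(T_0)_\#\gamma$ for a Borel bijection $T_0:\R^d\to\Theta$.

A \emph{mask} is a nonempty set $B\subset[d]$, and we always write $A=[d]\setminus B$. A \emph{coupling layer} with mask $B$ is a Borel map $S:\R^d\to\R^d$ that fixes $x_A$ and replaces each $x_i$, $i\in B$, by $s_i(x_A,x_i)$. Here $s_i(x_A,\cdot)$ is an increasing bijection of $\R$, and both it and its inverse are locally absolutely continuous. Then
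\begin{equation}\label{eq:Q}
S_\#\gamma=Q\gamma,\qquad Q(x)=\prod_{i\in B}q_i(x_A,x_i),\qquad q_i>0,\quad\int q_i(x_A,\cdot)\,\dd\gamma_1=1 .
\end{equation}
Conversely, every such $Q$ comes from a layer, by one-dimensional quantile maps. We identify the layer with $Q$.

The \emph{harmonic law} on masks picks the size $b$ with probability $1/(bH)$, and then a uniform set of that size. Let $B_1,B_2,\dots$ be independent with this law. Given a layer $S_k$ with mask $B_k$, we set
\[
T_k=T_{k-1}\circ S_k,\qquad\rho_k=(T_k)_\#\gamma .
\]
Each new layer thus acts on a product measure, however complicated $\rho_{k-1}$ has become. We study two rules for choosing it.

The \emph{direct scheme} takes $S_k$ to minimize, over layers with mask $B_k$,
\begin{equation}\label{eq:direct}
J(S)=\F\big((T_{k-1}\circ S)_\#\gamma\big)+\frac1\tau\KL{(T_{k-1}\circ S)_\#\gamma}{\rho_{k-1}} .
\end{equation}
This is the objective of~\cite{yhy} restricted to one layer. It never uses the solution of~\eqref{eq:prox}.

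For the second rule, let $\rho=T_\#\gamma$ for a Borel bijection $T$, and let $\mu\sim\rho$. Put $g=(\dd\mu/\dd\rho)\circ T$ and $g_C=\E_\gamma[g\,|\,x_C]$. The layer \emph{fitted to} $\mu$ is
\begin{equation}\label{eq:fit}
q_i=g_{A\cup\{i\}}/g_A,\qquad i\in B .
\end{equation}
It consists of $|B|$ separate one-dimensional conditional densities, and it minimizes $\KL{\mu}{(T\circ S)_\#\gamma}$ over layers with mask $B$. The \emph{fitted scheme} takes $S_k$ to be the layer fitted to the solution $\mu_k$ of~\eqref{eq:prox} at $\rho=\rho_{k-1}$.

\begin{theorem}\label{thm:id}
Let $\mu\sim\rho=T_\#\gamma$. Let $S^B$ be the layer with mask $B$ fitted to $\mu$, and put $\rho^B=(T\circ S^B)_\#\gamma$. If $B$ has the harmonic law, then for every $\sigma\in\mathscr P(\Theta)$,
\[
\E\,\KL\sigma{\rho^B}=\Big(1-\frac1H\Big)\KL\sigma\rho+\frac1H\KL\sigma\mu .
\]
\end{theorem}

\begin{rem}
The measure $\rho^B$ need not be close to $\mu$. The identity is useful for optimization because $\sigma$ can be the unknown minimizer of $\F$, although the layer is computed from $\mu$ alone.
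\end{rem}

\section{Theoretical Results}
Expectations in this section are over the masks. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Convergence of the Direct Scheme}
\begin{ass}[Convexity and regular first variation]\label{as:smooth}
There is a constant $G>0$ with the following property. For each $\rho\sim\rho_0$, the value $\F(\rho)$ is finite and there is a Borel function $f_\rho$ such that:

\noindent(1) $\F(\sigma)\ge\F(\rho)+\int f_\rho\,\dd(\sigma-\rho)$ for all $\sigma\ll\rho_0$;

\noindent(2) $|f_\rho|\le G$, $\rho_0$-a.e.;

\noindent(3) $|f_\rho-f_{\rho'}|\le G\big(\|\rho-\rho'\|_1+|\log(\dd\rho/\dd\rho')|\big)$, $\rho_0$-a.e., for all $\rho'\sim\rho_0$.
\end{ass}

The logarithmic term in (3) admits functionals of the density itself, such as a clipped KL divergence. A layer $Q$ is \emph{stationary} for~\eqref{eq:direct} if, for each $i\in B$,
\begin{equation}\label{eq:stat}
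\E_{Q\gamma}\big[f_{\rho}\circ T_{k-1}\,\big|\,x_A,x_i\big]+\frac1\tau\log q_i\quad\text{is a.e.\ a function of $x_A$ alone},
\end{equation}
where $\rho=(T_{k-1})_\#(Q\gamma)$. This is the first-order condition for varying $q_i$.

\begin{theorem}\label{thm:land}
Suppose Assumption~\ref{as:smooth} holds and $\tau\le1/(20G)$. For every flow $T_{k-1}$ and every mask, problem~\eqref{eq:direct} has exactly one stationary layer $Q$, up to null sets. Every layer $Q'$ with the same mask satisfies
\[
J(Q')\ge J(Q)+\frac1{2\tau}\KL{Q'\gamma}{Q\gamma}.
\]
\end{theorem}

\begin{theorem}\label{thm:direct}
Suppose Assumption~\ref{as:smooth} holds and $\tau\le1/(20G)$. Along the direct scheme $\F(\rho_k)$ is non-increasing, and for every $\sigma$ with $\KL\sigma{\rho_0}<\infty$,
\[
\E\,\F(\rho_k)-\F(\sigma)\le\big(\KL\sigma{\rho_0}+H\big)\Big(\frac H{\tau k}+12\,\tau G^2\Big).
\]
For $k\ge34H$ and $\tau=G^{-1}\sqrt{H/(12k)}$, the right side is at most $7G\big(\KL\sigma{\rho_0}+H\big)\sqrt{H/k}$.
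\end{theorem}

\begin{rem}
The proof of Theorem~\ref{thm:land} also gives an inner loop. Updating all $q_i$ in parallel according to~\eqref{eq:stat}, starting from the identity layer, is a contraction with constant $1/4$. The experiments in~\cite{yhy} report a step size above which inner training fails. Theorem~\ref{thm:land} shows that, for one unrestricted layer and fixed $G$, there is a safe range of step sizes that does not shrink with $d$.
\end{rem}

\subsection{Convergence of the Fitted Scheme}
Here $\F:\mathscr P(\Theta)\to(-\infty,\infty]$ need not have a first variation.

\begin{ass}[Relative convexity]\label{as:convex}
For some $\lambda\ge0$, all $\sigma_0,\sigma_1$ and all $t\in(0,1)$, the mixture $\sigma_t=(1-t)\sigma_0+t\sigma_1$ satisfies
\[
\F(\sigma_t)+\lambda\big[(1-t)\KL{\sigma_0}{\sigma_t}+t\KL{\sigma_1}{\sigma_t}\big]\le(1-t)\F(\sigma_0)+t\F(\sigma_1).
\]
\end{ass}

\begin{ass}[Existence of proximal points]\label{as:exist}
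For $\rho\sim\rho_0$, the infimum in~\eqref{eq:prox} is attained whenever it is not $+\infty$. Some $\sigma^\circ\sim\rho_0$ satisfies $\F(\sigma^\circ)+\KL{\sigma^\circ}{\rho_0}<\infty$.
\end{ass}

For $\Theta=\R^d$, attainment holds when $\F$ is weakly lower semicontinuous and bounded below, because KL sublevel sets are weakly compact. We also allow a fitting error $\delta\ge0$. The layer used at step $k$ may be any $\widehat Q$ with mask $B_k$ and $\widehat Q\ge e^{-\delta}Q$, where $Q$ is given by~\eqref{eq:fit}.

\begin{theorem}\label{thm:fit}
Under Assumptions~\ref{as:convex} and~\ref{as:exist}, the fitted scheme is well defined for every $\tau>0$.

\noindent(1) If $\lambda>0$ and $\rho^*$ minimizes $\F$, then with $\kappa=\lambda\tau/\big((1+\lambda\tau)H\big)$,
\[
\E\,\KL{\rho^*}{\rho_k}\le(1-\kappa)^k\KL{\rho^*}{\rho_0}+\delta/\kappa .
\]
(2) If $\lambda=0$, then for every $\sigma$,
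\[
\frac1k\sum_{\ell=1}^k\E\Big[\F(\mu_\ell)+\frac1\tau\KL{\mu_\ell}{\rho_{\ell-1}}\Big]\le\F(\sigma)+\frac{H\,\KL\sigma{\rho_0}}{\tau k}+\frac{H\delta}\tau .
\]
\end{theorem}

\begin{rem}
For $\delta=0$ these are bounds of the form proved in~\cite{yhy} for exact steps, slowed by the factor $H$. Part (2) bounds the value of the reweighted flow $\mu_\ell$ together with its distance from the flow. Suppose also that $\F(\rho)-\F(\mu)\le L\sqrt{\KL\mu\rho}$ for all $\rho,\mu$. Then $\F(\rho_{\ell-1})$ exceeds the bracket in (2) by at most $\tau L^2/4$.
\end{rem}

\subsection{Lower Bounds on the Depth}
Let $\rho_0=\gamma$. Theorem~\ref{thm:id} with $\sigma=\mu=\pi$ says that one layer removes, on average, the fraction $1/H$ of $\KL\pi\gamma$.

\begin{theorem}\label{thm:one}
(1) For every $d\ge2$ there is $\pi\sim\gamma$ with $0<\KL\pi\gamma<\infty$ such that every coupling layer $S$, with any mask, satisfies $\KL\pi{S_\#\gamma}\ge(1-1/H)\KL\pi\gamma$.

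\noindent(2) The harmonic law is the only law on masks under which the best layer removes, on average, at least the fraction $1/H$ of $\KL\pi\gamma$ for every $\pi\sim\gamma$ with finite divergence.
\end{theorem}

A one-step bound does not exclude gains from coordinating many layers. The next result allows masks and layers to be chosen jointly, with full knowledge of the target.

\begin{theorem}\label{thm:depth}
There are absolute constants $c,C>0$ with the following property. For every sufficiently large $d$ there is a smooth density $\pi$ with $\frac12I\preceq-\nabla^2\log\pi\preceq2I$ for which the following holds. Let $S_1,\dots,S_K$ be any coupling layers with $K\le c\log^2d$, and define either

\noindent(a) $\rho_k=(S_1\circ\dots\circ S_k)_\#\gamma$ and $e_k=\KL\pi{\rho_k}$, or

\noindent(b) $\rho_k=(S_k\circ\dots\circ S_1)_\#\gamma$ and $e_k=\KL{\rho_k}\pi$.

\noindent Then $e_0\le d$. If $\max_{k\le K}e_k\le d^ce_0$, then
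\[
e_K\ge\max\Big\{\sqrt d,\ \frac{e_0}{100}\,e^{-CK/\log d}\Big\}.
\]
\end{theorem}

\begin{rem}
Case (a) matches Theorem~\ref{thm:fit}. Take any $\pi\sim\gamma$ with $e_0\le d$, and run the fitted scheme with $\F=\KL\cdot\pi$, $\tau=1$ and $\delta=0$. Then $\E e_k\le d\,e^{-k/(2H)}$. By~\eqref{eq:rec} below, $e_k$ is a nonnegative supermartingale, so it ever exceeds $d^ce_0$ with probability at most $d^{-c}$. The worst-case depth needed to reach loss $1$ in this class of flows is therefore $\Theta(\log^2d)$. Case (b) covers the order of composition and the posterior objective of~\cite{yhy}, with one layer per step. Some restriction on the flow is natural, since ill-conditioned flows of constant depth are universal in Wasserstein distance~\cite{koehler}. The theorem does not cover rotations between layers.
\end{rem}

\section{Application to the Two Examples}
In both examples the fitted scheme applies to the original functional. The direct scheme applies after a truncation that preserves the minimizer. We take $\delta=0$ in the fitted scheme, and the tuned step size of Theorem~\ref{thm:direct} in the direct scheme.

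\medskip\noindent\textbf{Gaussian location mixtures.}
Let $\rho_0=\gamma$ and $\|X_i\|\le R$. Dropping a constant, write $\mathcal L_n(\rho)=-\frac1n\sum_i\log\int p_i\,\dd\rho$ with $p_i(\theta)=e^{-\|X_i-\theta\|^2/2}$. Let $\psi(t)=-\log t$ for $t\ge1/(2n)$, continued by its tangent line below that point. Put $\widetilde{\mathcal L}_n(\rho)=\frac1n\sum_i\psi(\int p_i\,\dd\rho)$.

\begin{corollary}\label{cor:npmle}
Let $0<\varepsilon<1$ and $D=\frac d2\log\frac d\varepsilon+\frac{R^2}2$.

\noindent(1) The fitted scheme for $\mathcal L_n$ satisfies $\frac1k\sum_{\ell\le k}\E\,\mathcal L_n(\mu_\ell)\le\min\mathcal L_n+\varepsilon$ once $k\ge2HD/(\tau\varepsilon)$.

\noindent(2) Assumption~\ref{as:smooth} holds for $\widetilde{\mathcal L}_n$ with $G=2n^2$. If $\varepsilon\le1/(60n)$ and $k\ge784\,n^4H(D+H)^2/\varepsilon^2$, its direct scheme satisfies $\mathcal L_n(\rho_k)\le\min\mathcal L_n+10\varepsilon$ with probability at least $0.9$.
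\end{corollary}

\noindent\textbf{Bayesian posteriors.}
Let $\pi\sim\rho_0$ with $D=\KL\pi{\rho_0}<\infty$. Suppose we know $\tilde\pi=Z\pi$ and a number $M\ge1+|\log Z|$. Let $\phi(0)=0$, and let $\phi'(t)$ be $\log t$ clipped to $[-M,M]$. The functional $\widetilde\F(\rho)=\int\phi(\dd\rho/\dd\tilde\pi)\,\dd\tilde\pi$ is a clipped form of the usual variational objective.

\begin{corollary}\label{cor:post}
(1) The fitted scheme for $\KL\cdot\pi$ uses the weights $\dd\mu_k/\dd\rho_{k-1}\propto(\dd\tilde\pi/\dd\rho_{k-1})^{\tau/(1+\tau)}$ and satisfies
\[
\E\,\KL\pi{\rho_k}\le\Big(1-\frac\tau{(1+\tau)H}\Big)^kD .
\]
(2) Assumption~\ref{as:smooth} holds for $\widetilde\F$ with $G=M$. For $k\ge34H$, its direct scheme satisfies $\E\,{\rm TV}(\rho_k,\pi)^2\le14M(D+H)\sqrt{H/k}$.
\end{corollary}

\appendix
\numberwithin{equation}{section}
\begin{center}{\bf\Large Appendix}\end{center}

\section{Background and Facts}
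For a probability measure $\nu$ on $\R^d$, let $\nu_C$ be the law of $x_C$, and let $\nu_{C|A}$ be its conditional law given $x_A$. We use the following standard facts; see~\cite{blm}, and~\cite{talagrand} for the inequality in (F5).
\begin{itemize}
\item[(F1)] KL is invariant under Borel bijections and obeys the chain rule. For disjoint $C_1,\dots,C_r\subset[d]\setminus A$, we have $\sum_j\E_\nu\KL{\nu_{C_j|A}}{\gamma_{C_j}}\le\KL\nu\gamma$.
\item[(F2)] For bounded $h$, $\int h\,\dd\nu\le\KL\nu\mu+\log\int e^h\,\dd\mu$. If $\E Y=0$ and $|Y|\le1$, then $0\le\log\E e^Y\le\E Y^2$.
\item[(F3)] $\|\nu-\mu\|_1^2\le2\KL\nu\mu$, and $\int(\sqrt{\dd\nu}-\sqrt{\dd\mu})^2\le\KL\nu\mu$.
\item[(F4)] For independent $x_i$, $\sum_i{\rm Var}\,\E[h\,|\,x_i]\le\E h^2$.
\item[(F5)] On $\R$, increasing maps are optimal for $W_2$, and $W_2^2(\nu,\gamma_1)\le2\KL\nu{\gamma_1}$.
\end{itemize}

\begin{lemma}\label{lem:harm}
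If $B$ has the harmonic law, every real function $v$ on the subsets of $[d]$ satisfies
\[
\E\sum_{i\in B}\big(v(A\cup\{i\})-v(A)\big)=\frac{v([d])-v(\emptyset)}H .
\]
\end{lemma}
\begin{proof}
Let $\bar v_j$ be the average of $v$ over sets of size $j$. Given $|B|=b$, the sum has mean $b(\bar v_{d-b+1}-\bar v_{d-b})$. Multiply by $1/(bH)$ and sum over $b$.
\end{proof}

For $\KL\nu\gamma<\infty$, put $I_B(\nu)=\sum_{i\in B}\E_\nu\KL{\nu_{i|A}}{\gamma_1}$. The chain rule and Lemma~\ref{lem:harm} with $v(C)=\KL{\nu_C}{\gamma_C}$ give
\begin{equation}\label{eq:IB}
I_B(\nu)=\sum_{i\in B}\big(v(A\cup\{i\})-v(A)\big),\qquad\E\,I_B(\nu)=\frac1H\KL\nu\gamma .
\end{equation}

\section{Concluding Discussion}
Sequential training can keep a global guarantee even when no layer comes close to solving its proximal step. Three questions remain. We do not know whether the rate $k^{-1/2}$ of the direct scheme can be improved to $k^{-1}$. We do not know whether rotations between layers can beat the bound of Theorem~\ref{thm:depth}. Finally, a bound on total computation would need structural assumptions under which the conditional expectations in~\eqref{eq:fit} and~\eqref{eq:stat} can be learned efficiently.

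\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:id}}
For $\gamma$-a.e.\ $x$, all the numbers $g_C(x)$ are positive and finite. Lemma~\ref{lem:harm} with $v(C)=\log g_C(x)$ gives $\E\log Q^B(x)=H^{-1}\log g(x)$, where $Q^B$ is the fitted layer. If $\sigma\not\ll\rho$, both sides of the claim are infinite. Otherwise, since $\dd\rho^B/\dd\rho=Q^B\circ T^{-1}$, we have $\sigma$-a.e.
\[
\E\log\frac{\dd\sigma}{\dd\rho^B}=\Big(1-\frac1H\Big)\log\frac{\dd\sigma}{\dd\rho}+\frac1H\log\frac{\dd\sigma}{\dd\mu}.
\]
The expectation is a finite sum, and each logarithm has a $\sigma$-integrable negative part. Integrating against $\sigma$ proves the theorem. \qed

\medskip
We also record why the fitted layer $Q$ is optimal. Let $\nu=g\gamma$, so that $\nu_{i|A}=q_i\gamma_1$. For another layer $Q'$ with the same mask, integrate $\log(g/Q')=\log(g/Q)+\sum_i\log(q_i/q_i')$ against $\nu$. This gives
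\[
\KL\nu{Q'\gamma}=\KL\nu{Q\gamma}+\sum_{i\in B}\E_\nu\KL{q_i\gamma_1}{q_i'\gamma_1}.
\]
So $Q$ is a minimizer. Taking $Q'=1$ shows that, when $\KL\nu\gamma<\infty$,
\begin{equation}\label{eq:gain}
\min_{Q'}\KL\nu{Q'\gamma}=\KL\nu\gamma-I_B(\nu).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:land}}
Fix $T=T_{k-1}$ and $B$. Put $s=\tau G\le1/20$ and $\alpha=e^s<1.052$. We consider tuples $u=(u_i(x_A,x_i))_{i\in B}$, modulo null sets, with $\int u_i(x_A,\cdot)\,\dd\gamma_1=0$. Define
\[
|u|^2=\sum_{i\in B}\int u_i(x_A,\cdot)^2\,\dd\gamma_1,\qquad\|u\|=\mathop{\rm ess\,sup}_{x_A}|u| .
\]
Let $\mathcal U$ be the set of tuples such that $\|u\|\le\alpha s$ and each $u_i$ has oscillation at most $2s$ in $x_i$. This set is convex, and it is complete for $\|\cdot\|$.

A tuple $u$ defines a layer $Q^u$ by $q_i=e^{u_i}/\int e^{u_i}\dd\gamma_1$. The oscillation bound gives $\alpha^{-2}\le q_i\le\alpha^2$, so variances under $q_i\gamma_1$ and under $\gamma_1$ agree up to a factor $\alpha^2$. Write $\rho^u=T_\#(Q^u\gamma)$ and $f^u=f_{\rho^u}\circ T$. Let $\E^u$ denote expectation under $Q^u\gamma$ with $x_A$ held fixed. Define
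\[
(P^uh)_i=\E^u[h\,|\,x_i]-\int\E^u[h\,|\,x_i]\,\dd\gamma_1(x_i),\qquad\Psi(u)=-\tau P^uf^u .
\]
By (F4) and the variance comparison,
\begin{equation}\label{eq:bessel}
|P^uh|\le\alpha\,(\E^uh^2)^{1/2}.
\end{equation}
Since $|f^u|\le G$, the map $\Psi$ sends $\mathcal U$ into itself. Its fixed points give stationary layers. Conversely, let $Q$ be stationary and let $u_i$ be the centered version of $\log q_i$. By~\eqref{eq:stat}, $u_i$ has oscillation at most $2s$ and $u=-\tau P^uf^u$. Inequality~\eqref{eq:bessel} uses only the oscillation bound, so $u\in\mathcal U$.

We need two lemmas, proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:contract}
For $u,u'\in\mathcal U$, we have $\|\Psi(u')-\Psi(u)\|\le5s\|u'-u\|$. Moreover, $|\Psi(u')_i-\Psi(0)_i|\le12s^2$ a.e.\ for each $i\in B$.
\end{lemma}

\begin{lemma}\label{lem:prod}
Let $a_i\ge-1$ be finitely many independent random variables with mean zero. Then
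\[
\E\Big|\prod_i(1+a_i)-1-\sum_ia_i\Big|\le6\sum_i\E\big[(1+a_i)\log(1+a_i)\big].
\]
\end{lemma}

Since $5s\le1/4$, Banach's fixed point theorem gives a unique stationary layer $Q=Q^u$. Let $Q'$ be any layer with mask $B$, and put $a_i=q_i'/q_i-1$. The function $\log Q$ is bounded, so Assumption~\ref{as:smooth}(1) gives
\[
J(Q')-J(Q)\ge\frac1\tau\KL{Q'\gamma}{Q\gamma}+\int\Big(f^u+\frac1\tau\log Q\Big)(Q'-Q)\,\dd\gamma .
\]
By~\eqref{eq:stat}, $\tau^{-1}\log Q$ equals $-\sum_i\E^u[f^u\,|\,x_i]$ plus a function of $x_A$. That function integrates to zero against $Q'-Q$. The last integral therefore equals
\[
\int f^u\Big(\prod_i(1+a_i)-1-\sum_ia_i\Big)Q\,\dd\gamma .
\]
Apply Lemma~\ref{lem:prod} for each fixed $x_A$. The integral is then at least $-6G\,\KL{Q'\gamma}{Q\gamma}$. Since $6G\le1/(2\tau)$, the theorem follows. (If this divergence is infinite, so is $J(Q')$.) \qed

\subsection{Proof of Theorem~\ref{thm:direct}}
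Comparison with the identity layer shows that $\F(\rho_\ell)\le\F(\rho_{\ell-1})$. We may assume $\F(\sigma)<\infty$. Write $D_\ell=\KL\sigma{\rho_\ell}$. This is finite because each layer has bounded $\log Q$.

Condition on the first $\ell-1$ masks. Use the notation of the previous proof with $T=T_{\ell-1}$ and $B=B_\ell$, and put $\nu=(T^{-1})_\#\sigma$. Write the fixed point as $u=\Psi(0)+r$. Lemma~\ref{lem:contract} gives $|r_i|\le12s^2$ and $\|r\|\le5\alpha s^2\le6s^2$. By (F2), $\sum_i\log\int e^{u_i}\dd\gamma_1\le|u|^2\le2s^2$. Hence
\begin{equation}\label{eq:split}
D_\ell=D_{\ell-1}-\int\log Q^u\,\dd\nu\le D_{\ell-1}-\int\sum_{i\in B}\Psi(0)_i\,\dd\nu-\int\sum_{i\in B}r_i\,\dd\nu+2s^2 .
\end{equation}

\emph{The main term.} The function $f^0=f_{\rho_{\ell-1}}\circ T$ does not depend on $B$, and
\[
\Psi(0)_i=-\tau\big(\E_\gamma[f^0\,|\,x_{A\cup\{i\}}]-\E_\gamma[f^0\,|\,x_A]\big).
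\]
Apply Lemma~\ref{lem:harm} pointwise, and then Assumption~\ref{as:smooth}(1):
\[
-\E\int\sum_{i\in B}\Psi(0)_i\,\dd\nu=\frac\tau H\int f_{\rho_{\ell-1}}\,\dd(\sigma-\rho_{\ell-1})\le-\frac\tau H\big(\F(\rho_{\ell-1})-\F(\sigma)\big).
\]

\emph{The remainder.} Summing the uniform bounds on $r_i$ would cost a factor $|B|$. Instead, fix $x_A$ and apply (F2) to $-r_i/(12s^2)$:
\[
-\int r_i\,\dd\nu_{i|A}\le12s^2\KL{\nu_{i|A}}{\gamma_1}+\frac1{12s^2}\int r_i^2\,\dd\gamma_1 .
\]
Summing over $i$ and integrating over $x_A$ gives $-\int\sum_ir_i\,\dd\nu\le12s^2I_B(\nu)+3s^2$. By~\eqref{eq:IB}, $\E I_B(\nu)=D_{\ell-1}/H$.

\emph{The recursion.} Put $\beta=12s^2/H$ and $\Delta_\ell=\E\F(\rho_\ell)-\F(\sigma)$. Since $5s^2\le\beta H$, inequality~\eqref{eq:split} yields
\[
\E(D_\ell+H)\le(1+\beta)\,\E(D_{\ell-1}+H)-\frac\tau H\Delta_{\ell-1}.
\]
Divide by $(1+\beta)^\ell$, sum over $\ell\le k$, and use $\Delta_{\ell-1}\ge\Delta_k$:
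\[
\frac\tau H\,\Delta_k\sum_{\ell=1}^k(1+\beta)^{-\ell}\le D_0+H .
\]
The sum equals $(1-(1+\beta)^{-k})/\beta$, which is at least $k/(1+\beta k)$. Therefore $\Delta_k\le(D_0+H)(H/\tau)(1/k+\beta)$, as claimed. The tuned step size is at most $1/(20G)$ when $k\ge34H$, and $2\sqrt{12}<7$. \qed

\subsection{Proof of Theorem~\ref{thm:fit}}
We first derive the three-point inequality of~\cite{ct} without derivatives. The functional $\KL\cdot\rho$ satisfies Assumption~\ref{as:convex} with constant $1$, with equality. So $\mathcal J=\F+\tau^{-1}\KL\cdot{\rho_{k-1}}$ satisfies it with constant $\lambda+1/\tau$.

Suppose $\mu_k$ minimizes $\mathcal J$ and $\mathcal J(\sigma)<\infty$. Put $\sigma_t=(1-t)\mu_k+t\sigma$. From $\mathcal J(\sigma_t)\ge\mathcal J(\mu_k)$ we obtain
\[
\mathcal J(\mu_k)+(\lambda+1/\tau)\KL\sigma{\sigma_t}\le\mathcal J(\sigma).
\]
Let $t\to0$ and use lower semicontinuity of KL. With $M_k=\mathcal J(\mu_k)$, this gives
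\begin{equation}\label{eq:three}
(1+\lambda\tau)\KL\sigma{\mu_k}\le\KL\sigma{\rho_{k-1}}-\tau\big(M_k-\F(\sigma)\big).
\end{equation}

Assume inductively that $\KL{\sigma^\circ}{\rho_{k-1}}<\infty$. Then $\mu_k$ exists and $\mu_k\ll\rho_{k-1}$. By~\eqref{eq:three}, $\KL{\sigma^\circ}{\mu_k}<\infty$, so $\mu_k\sim\rho_{k-1}$ and the fitted layer is defined. A fitting error adds at most $\delta$ to any divergence $\KL\sigma{\rho_k}$. Every mask has positive probability, so Theorem~\ref{thm:id} gives $\KL{\sigma^\circ}{\rho_k}<\infty$ for every mask. The scheme is thus well defined.

For any $\sigma$ with $\F(\sigma)+\KL\sigma{\rho_0}<\infty$, Theorem~\ref{thm:id} and~\eqref{eq:three} now give
\begin{equation}\label{eq:rec}
\E\big[\KL\sigma{\rho_k}\,\big|\,B_1,\dots,B_{k-1}\big]\le(1-\kappa)\KL\sigma{\rho_{k-1}}-\frac{\tau(M_k-\F(\sigma))}{(1+\lambda\tau)H}+\delta .
\end{equation}
For other $\sigma$ the claims are trivial. For (1), take $\sigma=\rho^*$, use $M_k\ge\F(\rho^*)$, and iterate. For (2), we have $\kappa=0$; take expectations and sum over the steps. \qed

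\subsection{Proof of Theorem~\ref{thm:one}}
Say that $B$ \emph{hits} $\Gamma$ if $|B\cap\Gamma|=1$. For nonempty $\Gamma$ and $v(C)=\mathbf 1\{\Gamma\subset C\}$, the sum in Lemma~\ref{lem:harm} is the indicator that $B$ hits $\Gamma$. So a harmonic mask hits each nonempty set with probability exactly $1/H$.

Let $\xi_\ell(y)=\pm1$ encode the $\ell$-th binary digit of the normal distribution function at $y$. Under $\gamma$, the variables $\xi_\ell(x_i)$ are independent fair signs. For nonempty sets $\Gamma_1,\dots,\Gamma_N$, define
\[
\frac{\dd\pi}{\dd\gamma}=\prod_{\ell=1}^N\Big(1+\frac12\prod_{i\in\Gamma_\ell}\xi_\ell(x_i)\Big).
\]
The density of $\pi_C$ is the product of the factors with $\Gamma_\ell\subset C$. Hence $\KL{\pi_C}{\gamma_C}=c_0\,\#\{\ell:\Gamma_\ell\subset C\}$ for an absolute constant $c_0>0$. By~\eqref{eq:IB} and~\eqref{eq:gain}, the fraction of $\KL\pi\gamma$ removed by the best layer with mask $B$ equals the fraction of the $\Gamma_\ell$ that $B$ hits.

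(1) The harmonic probabilities are rational, so we can choose a list $\Gamma_1,\dots,\Gamma_N$ whose empirical law is harmonic. Hitting is a symmetric relation. Every mask therefore hits exactly $N/H$ members of the list.

(2) Let a law $\mathbb P'$ have the stated property. Taking $N=1$ gives $\mathbb P'(B\text{ hits }\Gamma)\ge1/H$ for all nonempty $\Gamma$. The average of the left side over a harmonic $\Gamma$ is $1/H$, so equality holds for all such $\Gamma$. Now
\[
\mathbf 1\{|B\cap\Gamma|=1\}=\sum_{\emptyset\ne C\subset\Gamma}(-1)^{|C|-1}|C|\,\mathbf 1\{C\subset B\}.
\]
By induction on $|\Gamma|$, these equalities determine all the numbers $\mathbb P'(\Gamma\subset B)$, and hence $\mathbb P'$. \qed

\subsection{Proof of Theorem~\ref{thm:depth}}
The target will contain many weak interactions among sets of coordinates. We show that few masks leave many of these sets unhit, and that layers barely change the interactions on unhit sets.

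In this proof and in Lemmas~\ref{lem:radio} and~\ref{lem:drift}, put
\[
n=\lfloor d^{1/40}\rfloor,\quad m=\lfloor d/n\rfloor,\quad N=n^3,\quad a=n^{-10},\quad U=ma^2N,\quad L=\lfloor\tfrac12\log_2n\rfloor .
\]
For $K\le L(\log n)/18$, put $\varepsilon_K=e^{-18K/L}\ge1/n$. The two lemmas below are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:radio}
For large $n$ there are distinct nonempty sets $\Gamma_1,\dots,\Gamma_N\subset[n]$ with the following property. For every $K\le L(\log n)/18$ and all $C_1,\dots,C_K\subset[n]$, at least $N\varepsilon_K/2$ of the $\Gamma_\ell$ are hit by no $C_k$.
\end{lemma}

\emph{The target.} On $\R^n$, let $\chi_\ell(y)=\prod_{i\in\Gamma_\ell}\tanh(ny_i)$ and $f=\sum_\ell\chi_\ell$. Under the standard Gaussian, the $\chi_\ell$ are centered and orthogonal. Since $\int{\rm sech}^2(ny)\,\dd\gamma_1\le1/n$, their second moments lie in $[1/4,1]$. First partial derivatives of $\chi_\ell$ are bounded by $n$, and second ones by $n^2$. So any sum $\varphi$ of a subset of the $\chi_\ell$ satisfies
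\begin{equation}\label{eq:der}
|\varphi|\le n^3,\qquad|\partial_i\varphi|\le n^4,\qquad\|\nabla^2\varphi\|_{\rm op}\le n^6 .
\end{equation}
Choose disjoint blocks $I_1,\dots,I_m\subset[d]$, each identified with $[n]$, and set
\[
\frac{\dd\pi}{\dd\gamma}=\prod_{j=1}^m\big(1+af(x_{I_j})\big).
\]
For large $n$, \eqref{eq:der} gives $|af|\le1/2$ and $\|\nabla^2\log(1+af)\|_{\rm op}\le2an^6+4a^2n^9\le1/2$. This proves the curvature bounds. For $|y|\le1/2$, both $(1+y)\log(1+y)-y$ and $y-\log(1+y)$ are at most $y^2$. Thus $e_0\le U\le d$ in both cases. Also $\log\int(\dd\pi/\dd\gamma)\,\dd\pi\le U$.

Choose $c$ small enough that $d^c\le n$ and $c\log^2d\le L(\log n)/18\le n$ for large $d$.

\emph{A chain of measures.} In case (a), let $\nu_k=(S_k^{-1}\circ\dots\circ S_1^{-1})_\#\pi$. Then $\nu_0=\pi$ and $\KL{\nu_k}\gamma=e_k$. In case (b), let $\nu_k=\rho_k$. Then $\nu_0=\gamma$, and (F2) gives
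\[
\KL{\nu_k}\gamma=e_k+\int\log\frac{\dd\pi}{\dd\gamma}\,\dd\rho_k\le2e_k+U .
\]
In both cases $\nu_k$ is the image of $\nu_{k-1}$ under a coupling layer with the mask $B_k$ of $S_k$. Moreover, $\KL{\nu_k}\gamma\le\Lambda:=3nU$ for all $k\le K$.

\emph{A test function.} Let $\varphi_j$ be the sum of those $\chi_\ell$ for which $\Gamma_\ell$ is hit by none of the sets $B_k\cap I_j$. Put $\Phi(x)=\sum_j\varphi_j(x_{I_j})$ and $V=\int\Phi^2\,\dd\gamma$. Orthogonality and Lemma~\ref{lem:radio} give
\[
\int\Phi\,\dd\gamma=0,\qquad\int\Phi\,\dd\pi=aV,\qquad a^2V\ge\varepsilon_KU/8 .
\]

\begin{lemma}\label{lem:drift}
For each $1\le k\le K$, we have $|\int\Phi\,\dd\nu_k-\int\Phi\,\dd\nu_{k-1}|\le8n^6\Lambda$.
\end{lemma}

Since $K\le n$ and $U\le8na^2V$, the total change of $\int\Phi\,\dd\nu_k$ is at most $24n^8U\le192n^9a^2V$. For large $n$ this is at most $aV/4$.

In case (a), it follows that $\int\Phi\,\dd\nu_K\ge3aV/4$. The blocks are independent under $\gamma$, so (F2) with $h=a\Phi/4$ gives
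\[
e_K=\KL{\nu_K}\gamma\ge\tfrac3{16}a^2V-\tfrac1{16}a^2V .
\]
In case (b), $\int\Phi\,\dd\nu_K\le aV/4$. The blocks are independent under $\pi$, and $1+af\le3/2$ gives ${\rm Var}_\pi\Phi\le3V/2$. So (F2) with $h=a(aV-\Phi)/4$ gives
\[
e_K=\KL{\nu_K}\pi\ge\tfrac3{16}a^2V-\tfrac3{32}a^2V .
\]
In both cases $e_K\ge\frac3{32}a^2V\ge\varepsilon_KU/100$. This is at least $e^{-CK/\log d}e_0/100$, because $L$ has order $\log d$. It is also at least $U/(100n)\ge d/(200n^{19})$, which exceeds $\sqrt d$ for large $d$. \qed

\subsection{Proofs of Corollaries~\ref{cor:npmle} and~\ref{cor:post}}
\begin{proof}[Proof of Corollary~\ref{cor:npmle}]
Projection onto the ball of radius $R$ does not decrease any $p_i$. By compactness, $\mathcal L_n$ therefore has a minimizer $\rho^*$ supported in that ball. Let $\sigma=\rho^**\mathcal N(0,(\varepsilon/d)I_d)$. Jensen's inequality gives $\int p_i\,\dd\sigma\ge e^{-\varepsilon/2}\int p_i\,\dd\rho^*$, so $\mathcal L_n(\sigma)\le\mathcal L_n(\rho^*)+\varepsilon/2$. Convexity of KL and the formula for Gaussians give $\KL\sigma\gamma\le D$. The functional $\mathcal L_n$ is convex, nonnegative, weakly lower semicontinuous and finite at $\gamma$. Part (1) follows from Theorem~\ref{thm:fit}.

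For (2), take $f_\rho=\frac1n\sum_i\psi'(\int p_i\,\dd\rho)\,p_i$. The function $\psi$ is convex, $|\psi'|\le2n$, and $\psi'$ is $4n^2$-Lipschitz. Also $|\int p_i\,\dd(\rho-\rho')|\le\|\rho-\rho'\|_1/2$. So Assumption~\ref{as:smooth} holds with $G=2n^2$.

Put $t_i^*=\int p_i\,\dd\rho^*$. Optimality of $\rho^*$ gives $\frac1n\sum_ip_i(\theta)/t_i^*\le1$ for all $\theta$. Taking $\theta=X_i$ shows $t_i^*\ge1/n$. For any $\rho$, with $t_i=\int p_i\,\dd\rho$, the same condition gives
\[
\widetilde{\mathcal L}_n(\rho)-\mathcal L_n(\rho^*)\ge\frac1n\sum_i\big[\psi(t_i)-\psi(t_i^*)-\psi'(t_i^*)(t_i-t_i^*)\big]\ge0 .
\]
If $t_i\le1/(2n)$, then $t_i\le t_i^*/2$, and the $i$-th bracket is at least $\log2-1/2>1/6$. Hence $\widetilde{\mathcal L}_n(\rho)=\mathcal L_n(\rho)$ whenever the left side is at most $1/(6n)$. Since $\widetilde{\mathcal L}_n(\sigma)\le\mathcal L_n(\sigma)$, Theorem~\ref{thm:direct} bounds the mean of the left side at $\rho_k$ by $\varepsilon$. Markov's inequality finishes the proof.
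\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:post}]
Let $\bar\mu\propto\rho^{1/(1+\tau)}\pi^{\tau/(1+\tau)}$. The objective in~\eqref{eq:prox} equals $(1+1/\tau)\KL\mu{\bar\mu}$ plus a constant, so its minimizer is $\bar\mu$. Theorem~\ref{thm:fit} with $\lambda=1$ and $\sigma^\circ=\pi$ gives (1).

For (2), take $f_\rho=\phi'(\dd\rho/\dd\tilde\pi)$. The function $\phi$ is convex, and $\phi'(t)$ is bounded by $M$ and $1$-Lipschitz in $\log t$. This verifies Assumption~\ref{as:smooth}. Let $y=\dd\rho/\dd\pi$. Since $\int(y-1)\,\dd\pi=0$,
\[
\widetilde\F(\rho)-\widetilde\F(\pi)=\int\!\!\int_1^y\big(\phi'(t/Z)-\phi'(1/Z)\big)\,\dd t\,\dd\pi .
\]
The inner integral is nonnegative. For $t<1$ we have $\phi'(1/Z)-\phi'(t/Z)\ge\min\{1,\log(1/t)\}\ge1-t$. So the right side is at least $\frac12\int(1-y)_+^2\,\dd\pi\ge\frac12{\rm TV}(\rho,\pi)^2$. Now apply Theorem~\ref{thm:direct} with $\sigma=\pi$.
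\end{proof}

\subsection{Proofs of technical results}\label{app:tech}
\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Let $w=u'-u$, and let a superscript $t\in[0,1]$ refer to the tuple $u+tw$. Put $\tilde w_i^t=w_i-\E^tw_i$ and $W^t=\sum_i\tilde w_i^t$. Then $\partial_t\log Q^t=W^t$ and $\E^t(W^t)^2=\sum_i\E^t(\tilde w_i^t)^2\le\alpha^2|w|^2$. We split
\[
\Psi(u')-\Psi(u)=-\tau(P^{u'}-P^u)f^{u'}-\tau P^u(f^{u'}-f^u).
\]

\emph{First term.} Let $h=f^{u'}$, so that $|h|\le G$. Differentiating gives
\[
\partial_t\E^t[h\,|\,x_i]=\E^t[h(W^t-\tilde w_i^t)\,|\,x_i]=\E^t[hW^t\,|\,x_i]-\tilde w_i^t\,\E^t[h\,|\,x_i].
\]
The middle expression is at most $\alpha G|w|$ in absolute value, since $W^t-\tilde w_i^t$ is independent of $x_i$. After centering under $\gamma_1$, each of the two tuples on the right has norm at most $\alpha^2G|w|$. For the first this is~\eqref{eq:bessel}, and for the second it is the variance comparison. Integrating in $t$,
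\begin{equation}\label{eq:t1}
|(P^{u'}-P^u)h|\le2\alpha^2G|w|,\qquad\big|\big((P^{u'}-P^u)h\big)_i\big|\le2\alpha G|w| .
\end{equation}

\emph{Second term.} Integrating $\partial_tQ^t=W^tQ^t$ gives $\|\rho^{u'}-\rho^u\|_1\le\alpha\|w\|$. Write $W$ and $\tilde w_i$ for the values at $t=0$. Then
\[
\log(Q^{u'}/Q^u)=W-\sum_i\log\E^ue^{\tilde w_i}.
\]
We have $|\tilde w_i|\le4s$ and $\|w\|\le2\alpha s$. By (F2), the last sum lies between $0$ and $\alpha^2|w|^2\le0.12\|w\|$. Assumption~\ref{as:smooth}(3) gives
\begin{equation}\label{eq:t2}
|f^{u'}-f^u|\le G\big(1.2\|w\|+|W|\big).
\end{equation}
By~\eqref{eq:bessel}, $|P^u(f^{u'}-f^u)|\le\alpha(1.2+\alpha)G\|w\|$. The first claim follows, since $2\alpha^2+\alpha(1.2+\alpha)<5$.

For the second claim take $u=0$. Then $\|w\|\le\alpha s$ and $|\tilde w_i|=|u_i'|\le2s$. By~\eqref{eq:t2},
\[
\E^u\big[|f^{u'}-f^u|\,\big|\,x_i\big]\le G\big((1.2+\alpha)\alpha s+2s\big)\le4.4\,Gs .
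\]
Centering at most doubles this bound. Adding the second bound in~\eqref{eq:t1} and multiplying by $\tau$ gives $(8.8+2\alpha^2)s^2\le12s^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
Let $b_i=\sqrt{1+a_i}-1$, $h_i^2=\E b_i^2=-2\E b_i$ and $h^2=\sum_ih_i^2$. Let $W_j=\prod_{i\le j}(1+b_i)$, and let $W$ be the full product. Then
\[
\E(W_j-1)^2=2-2\prod_{i\le j}(1-h_i^2/2)\le\min\{2,h^2\}.
\]
Put $Y=W-1-\sum_ib_i=\sum_ib_i(W_{i-1}-1)$. The terms $(b_i-\E b_i)(W_{i-1}-1)$ are orthogonal, so their sum has $L^2$ norm at most $h^2$. The sum of the terms $(\E b_i)(W_{i-1}-1)$ has norm at most $h^2/\sqrt2$. Thus $\E|Y|\le2h^2$. Finally,
\[
\prod_i(1+a_i)-1-\sum_ia_i=(W-1)^2+2Y-\sum_ib_i^2 .
\]
The right side has $L^1$ norm at most $6h^2$. By (F3), $h_i^2\le\E[(1+a_i)\log(1+a_i)]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radio}]
The argument follows the approach of~\cite{ablp}. Draw $j$ uniformly from $\{1,\dots,L\}$. Let $\Gamma$ contain each element of $[n]$ independently with probability $p=2^{-j}$. We claim that, for fixed $C_1,\dots,C_K$, the set $\Gamma$ is unhit with probability at least $\varepsilon_K$.

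Reorder the sets so that, among $C_k,\dots,C_K$, the set $C_k$ has the fewest elements outside $C_1\cup\dots\cup C_{k-1}$. Call this number $z_k$, and put $t_k=\max_{l\le k}z_l$. Given $p$, the indices with $pt_k\le4$ form an initial segment. Let $O$ be the union of the corresponding sets, so that $|O|\le\sum_{pt_k\le4}t_k$. If $pt_k>4$, then $t_k=z_l$ for some $l\le k$ outside the segment. The ordering then gives $|C_k\setminus O|\ge z_l=t_k$.

The set $\Gamma$ is unhit if it misses $O$ and has at least two points in each $C_k\setminus O$ with $pt_k>4$. The first event has probability at least $e^{-2p|O|}$ and is independent of the others. By Chebyshev's inequality, a binomial variable with mean $y>4$ is at least $2$ with probability at least $1-2/y\ge e^{-4/y}$. The latter events are increasing, so by Harris's inequality their joint probability is at least the product of their probabilities. Hence
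\[
\mathbb P(\Gamma\text{ is unhit}\,|\,j)\ge\exp\Big(-\sum_k\omega(2^{-j}t_k)\Big),\qquad
\omega(y)=\begin{cases}2y,&y\le4,\\4/y,&y>4.\end{cases}
\]
For every $t\ge0$ we have $\sum_j\omega(2^{-j}t)\le16+2$. Jensen's inequality proves the claim.

Now take $N=n^3$ independent copies of $\Gamma$. For fixed $C_1,\dots,C_K$, Chernoff's bound shows that fewer than $N\varepsilon_K/2$ copies are unhit with probability at most $e^{-N\varepsilon_K/8}\le e^{-n^2/8}$. There are only $e^{O(n\log^2n)}$ choices of $K$ and $C_1,\dots,C_K$. Since $n^{-1/2}\le p\le1/2$, the set $\Gamma$ equals any given set with probability at most $e^{-\sqrt n}$. So the copies are distinct and nonempty with probability tending to one. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $\nu=\nu_{k-1}$, $\nu'=\nu_k$ and $B=B_k$. Let $x\mapsto x+v(x)$ be the layer that carries $\nu$ to $\nu'$. For $i\in B$ and fixed $x_A$, the map $x_i\mapsto x_i+v_i$ is increasing and carries $\nu_{i|A}$ to $\nu'_{i|A}$. By (F5) and the triangle inequality,
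\[
\E_\nu[v_i^2\,|\,x_A]\le4\KL{\nu_{i|A}}{\gamma_1}+4\KL{\nu'_{i|A}}{\gamma_1}.
\]
Since $\nu_A=\nu_A'$, (F1) gives $\sum_i\E_\nu v_i^2\le8\Lambda$. The Hessian of $\Phi$ is block diagonal. By Taylor's formula and~\eqref{eq:der},
\[
\Big|\int\Phi\,\dd\nu'-\int\Phi\,\dd\nu-\sum_{i\in B}\E_\nu[w_iv_i]\Big|\le4n^6\Lambda,\qquad w_i=\E_\nu[\partial_i\Phi\,|\,x_A,x_i].
\]
Here we used that $v_i$ depends only on $(x_A,x_i)$.

If $i$ lies in no block, then $w_i=0$. Let $i\in B\cap I_j$ and $C=(B\cap I_j)\setminus\{i\}$. Every term of $\varphi_j$ that involves $x_i$ also involves a coordinate in $C$, because its set is unhit. Hence $\int\partial_i\Phi\,\dd\gamma_C=0$ for all values of the other coordinates. By~\eqref{eq:der}, (F3) and the chain rule,
\[
\E_\nu w_i^2\le2n^8\,\E_\nu\KL{\nu_{C|A\cup\{i\}}}{\gamma_C}\le2n^8\,\E_\nu\KL{\nu_{B\cap I_j|A}}{\gamma_{B\cap I_j}}.
\]
Each block has $n$ coordinates, so (F1) gives $\sum_i\E_\nu w_i^2\le2n^9\Lambda$. By Cauchy--Schwarz, $|\sum_i\E_\nu[w_iv_i]|\le4n^{9/2}\Lambda$. Adding the Taylor remainder proves the lemma.
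\end{proof}

\end{document}
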